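\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{note}[theorem]{Note}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\Kmin}{K_{\min}}
\newcommand{\MinPR}{Min_{PR}}
\newcommand{\MaxPR}{Max_{PR}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\Oft}[2]{\mathrel{{\rm OftLess}^{#1}_{#2}}}
\newcommand{\point}[1]{\par\smallskip\noindent{\bf #1.}\ }
\newcommand{\step}[1]{\par\smallskip\noindent{\em #1}\ }

\begin{document}

\title{Separating the $Min/Max$ Kolmogorov complexities\\
on infinite sets enumerable\\ in an incomplete r.e.\ oracle}
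\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}\noindent
By the hierarchy theorem of Ferbus-Zanda and Grigorieff, the inequality
$\Kmax(x)<\phi(K(x))$ has infinitely many solutions in every infinite
$\Sigma^0_1$ or $\Pi^0_1$ set, whenever $\phi$ is upper semicomputable,
monotone and tends to $+\infty$. We extend this, with the same effectivity
and without monotonicity, to all infinite sets which are r.e.\ in a Turing
incomplete r.e.\ oracle, and to all infinite incomplete boolean combinations
of r.e.\ sets. Incompleteness cannot be dropped. The extension also holds for
$\Kmin$ if $\phi$ is recursive or $\phi-m$ tends to $+\infty$, where
$m(x)=\min_{y\geq x}K(y)$. Some restriction is needed here, since the earlier
statement about $\Kmin$ is false for a translate of $m$. We also determine
exactly the $\Pi^0_1$ sets on which $\Kmin$ separates from $K$ for all
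monotone recursive $\phi$. The results relativize uniformly to all levels of
the hierarchy.
\end{abstract}

\section{Introduction}

\subsection{Comparing complexities on test sets}\label{ss:tests}

\begin{notation}
For total $u,v:\N\to\N$, we write $u\leqct v$ when $u-v$ is bounded above.
A {\em scale} is a total function $\phi:\N\to\N$ which tends to $+\infty$.
It defines a {\em gap set}
$$\Gamma_\phi(u,v)=\{x:u(x)<\phi(v(x))\}.$$
Monotone means nondecreasing, and $\mathcal F{\uparrow}$ is the class of
monotone functions in $\mathcal F$. A set or function is {\em incomplete} if
it does not compute $\emptyset'$.
\end{notation}

Let $K$ be plain Kolmogorov complexity. Barzdins proved that, for a recursive
scale $\phi$, no infinite r.e.\ set avoids $\{x:K(x)<\phi(x)\}$
(cf.\ Zvonkin \& Levin \cite{ZL}, p.92). Ferbus-Zanda \& Grigorieff, 2008
\cite{FG}, turned this property into a relation between functions. Let
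$\mathcal C,\mathcal D$ be classes of sets and $\mathcal F$ a class of
functions, all equipped with codes. Then
$$u\Oft{\mathcal C,\mathcal D}{\mathcal F}v$$
means that some total recursive function maps codes for a scale
$\phi\in\mathcal F$ and an infinite set $X\in\mathcal C$ to a code for an
infinite set $Y\in\mathcal D$ included in $X\cap\Gamma_\phi(u,v)$. We call $X$
a {\em test set} and $Y$ a {\em witness}. When $\mathcal C$ is a union of two
classes, each has its own codes. If moreover $u\leqct v$, one writes
$u\ll^{\mathcal C,\mathcal D}_{\mathcal F}v$.

The main theorem of \cite{FG} (Thm.8.14) concerns the complexities $\Kmax$ and
$\Kmin$, for which a program approximates its output from below, respectively
from above. We shall call
\begin{align*}
(\Kmax,K),\ (\Kmax,\Kmin)&\quad\text{the {\em Max pairs}},\\
(\Kmin,K),\ (\Kmin,\Kmax)&\quad\text{the {\em Min pairs}}.
\end{align*}
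The first level of that theorem consists of Barzdins' relation
$K\ll^{\Sigma^0_1,\Sigma^0_1}_{PR}\log$ and
\begin{align}
u\Oft{\Sigma^0_1\cup\Pi^0_1,\,B_1}{\MinPR\uparrow}v
&\quad\text{for the Max pairs,}\label{oldmax}\\
u\Oft{\Sigma^0_1\cup\widetilde{\Pi^0_1},\,B_1}{\MinPR\uparrow}v
&\quad\text{for the Min pairs.}\label{oldmin}
\end{align}
The scales in $PR$ are the recursive ones, and those in $\MinPR$ are the upper
semicomputable ones. The class $\widetilde{\Pi^0_1}$ consists of the $\Pi^0_1$
sets with recursively bounded growth, and $B_1$ is a subclass of $\Delta^0_2$
(cf.\ \S\ref{ss:not}). The other levels are obtained by relativizing to the
successive jumps.

\subsection{Test sets below the halting problem}

Our main result is that these gaps occur on a much larger class of test sets.
In \S\ref{s:delay} we introduce {\em moderate} sets. They include the infinite
sets which are r.e.\ in an incomplete r.e.\ oracle, the infinite incomplete
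boolean combinations of r.e.\ sets, and the sets in $\widetilde{\Pi^0_1}$.
In \S\ref{ss:max} and \S\ref{ss:badtests} we prove the following.

\medskip\noindent
{\em Relation (\ref{oldmax}) extends to all moderate test sets and all scales
in $\MinPR$, with the same class of witnesses. For an r.e.\ set $A$, it
extends to all $A$-r.e.\ test sets if and only if $A$ is incomplete.}

\medskip
This does not follow from (\ref{oldmax}) by passing to subsets: a moderate set
may have no infinite $\Sigma^0_1$ or $\Pi^0_1$ subset
(Remark \ref{rk:immune}). In the opposite direction, there is an infinite
difference of two r.e.\ sets on which $K$, $\Kmax$ and $\Kmin$ agree up to a
constant.

\subsection{The threshold for $\Kmin$}

Relation (\ref{oldmin}) is false as it stands. If $m(x)=\min_{y\geq x}K(y)$
and $c$ is large, then $\max(0,m-c)$ is a monotone scale in $\MinPR$ for which
both gap sets are empty (Prop.\ref{p:scales}). In \S\ref{ss:min},
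\S\ref{ss:bounded} and \S\ref{ss:badtests} we prove three statements about the
Min pairs.
\begin{itemize}
\item The relation holds on all moderate test sets, for recursive scales and
for scales $\phi\in\MinPR$ such that $\phi-m$ tends to $+\infty$.
\item On the test sets of (\ref{oldmin}), it holds for all monotone scales
$\phi\in\MinPR$ such that $\phi\not\leqct m$. The witnesses can then be taken
in $\Sigma^0_1\wedge\Pi^0_1$.
\item For monotone recursive scales, it holds on an infinite $\Pi^0_1$ set if
and only if the growth function of that set does not dominate the total
recursive functions effectively (cf.\ Def.\ref{d:dominant}).
\end{itemize}
Further limits on the scales, oracles and witnesses are given in
\S\ref{s:limits}. The hierarchy theorem for all levels is stated in
\S\ref{s:hierarchy}.

\subsection{Relation to earlier work}

Complexities for infinite computations were separated from the usual and
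oracular ones by Becher \& Daicz \& Chaitin, 2001 \cite{BDC}, and Becher \&
Figueira \& Nies \& Picchi, 2005 \cite{BFNP}. The pair $\Kmax,\Kmin$ comes
from \cite{FG06}. We take from \cite{FG} the device of moving a candidate in
one direction until it is no longer refuted. The degrees of the dense sets of
\cite{FG} were studied by Birns \& Kjos-Hanssen, 2021 \cite{BK}, and sets
without infinite $\Pi^0_1$ subsets by Webb, 2022 \cite{Webb}. We know of no
published strengthening of the hierarchy theorem itself.

That the failure of a search can be used to compute $\emptyset'$ is the idea
behind the completeness criteria of Martin, 1966 \cite{Martin}, and Arslanov,
1981 \cite{Ars}. Kjos-Hanssen \& Merkle \& Stephan, 2011 \cite{KMS}, express
the latter in terms of Kolmogorov complexity. For recursive scales, and with
no control on the witnesses, their theorem quickly gives the gaps on sets
r.e.\ in an incomplete r.e.\ oracle (cf.\ \S\ref{ss:dnr}). That argument does
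not extend to scales in $\MinPR$ (Prop.\ref{p:generic}). For these we use a
chain of searches, in which the failure of each one supplies the information
needed to exploit the failure of the next.

\section{The $Min/Max$ complexities}\label{s:prelim}

\subsection{Notations}\label{ss:not}

\begin{notation}\mbox{}
\point1 Binary words are identified with integers in length-lexicographic
order, and $\log x=\lfloor\log_2(x+1)\rfloor$ is the length of the word $x$.
We fix a recursive pairing with $\langle p,s\rangle\geq s$. In enumerations of
r.e.\ sets, an integer $x$ appears at most once, and at a stage $\geq x$.
\point2 $PR$ is the class of partial recursive functions. A partial function
is in $\MinPR$ (resp.\ $\MaxPR$) if it has the form $p\mapsto\min S_p$
(resp.\ $p\mapsto\max S_p$) with $S_p\subseteq\N$ uniformly r.e. Thus a total
$g$ is in $\MinPR$ if and only if the relation $g(x)\leq k$ is r.e.
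\point3 Let $K_\alpha(x)=\min\{|p|:\alpha(p)=x\}$. When $\alpha$ ranges over
$PR$, $\MinPR$ or $\MaxPR$, there is a least $K_\alpha$ up to a constant,
denoted $K$, $\Kmin$ or $\Kmax$. The constant can be computed from a code for
$\alpha$ (cf.\ \cite{FG}, \S\S5--6). We fix $U\in PR$ with $K=K_U$.
\point4 $\Sigma^0_n\wedge\Pi^0_n$ is the class of intersections of a
$\Sigma^0_n$ set and a $\Pi^0_n$ set. $B_n$ is the class of sets
$\{x:\exists p\,(|p|\leq\mu(x)\wedge S(p,x))\}$, where $S$ is
$\Sigma^0_n\wedge\Pi^0_n$ and $\mu$ is total and recursive in
$\emptyset^{(n-1)}$. We only use $\mu(x)=x$.
\point5 The growth function of an infinite set maps $j$ to its $(j+1)$-th
element. A code for a set in $\widetilde{\Pi^0_1}$ includes a code for a total
recursive bound on this function.
\end{notation}

\subsection{Some known results}

The next facts are in \cite{FG06} and in \cite{FG}, \S6 and Prop.8.9.

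\begin{proposition}\label{p:basic}
There is a constant $c_0$ such that the following hold.
\point1 Each of $K,\Kmin,\Kmax$ is recursive in $\emptyset'$, is bounded by
$\log+c_0$ and by $K+c_0$, and takes a value $<k$ at fewer than $2^k$ points.
Also, $K\in\MinPR$.
\point2 $K\leq2\Kmin+\Kmax+c_0$ and $K\leq\Kmin+2\Kmax+c_0$.
\end{proposition}

For Point 2, note that an r.e.\ set with minimum $x$ and an r.e.\ set with
maximum $x$ have $x$ as their only common element. So the two programs
together compute $x$.

Recall that a total $f$ is diagonally nonrecursive (DNR) if
$f(e)\neq\varphi_e(e)$ whenever the latter is defined. Here $(\varphi_e)$ is
the standard enumeration of $PR$.

\begin{proposition}\label{p:classic}\mbox{}
\point1 {\em(Arslanov \cite{Ars})} An incomplete r.e.\ set computes no DNR
function.
\point2 {\em(Kjos-Hanssen \& Merkle \& Stephan \cite{KMS}, Thm.2.7)} A set
computes a DNR function if and only if it computes a total $F$ with
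$K(F(k))\geq k$ for all $k$.
\point3 {\em(Demuth \& Ku\v cera \cite{DK})} A $1$-generic set computes no DNR
function.
\point4 {\em(Sacks \cite{Sacks})} There is an incomplete maximal r.e.\ set.
\end{proposition}

\subsection{The function $m$}

The function $m(x)=\min_{y\geq x}K(y)$ goes back to Kolmogorov
(cf.\ \cite{ZL}, p.90). It is a monotone scale in $\MinPR$. The following
properties are standard busy beaver arguments.

\begin{proposition}\label{p:m}\mbox{}
\point1 $m\leqct\Kmin$.
\point2 If $f$ is total recursive then $m\circ f\leqct m$.
\point3 If $f$ is total and incomplete then $m(f(k))\leq m(k)$ for infinitely
many $k$.
\end{proposition}

\begin{proof}
{\em 1.} The first element enumerated in $S_p$ is a partial recursive function
of $p$, and it is at least $\min S_p$.
\step{2.} If $y\geq x$ then $\max_{z\leq y}f(z)$ is at least $f(x)$ and has
complexity at most $K(y)+O(1)$.
\step{3.} Suppose $m(f(k))>m(k)$ for all $k\geq k_0$. Then $f(k)>k$ for these
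$k$, so the iterates $k_{i+1}=f(k_i)$ satisfy $m(k_i)\geq i$. There is a
constant $c$ such that $K(s)<e+c$ whenever $e$ enters $\emptyset'$ at stage
$s$. Such an $s$ is less than $k_{e+c}$. Hence $f$ computes $\emptyset'$.
\end{proof}

\subsection{From a scale to an upper semicomputable bound}

The next lemma lets us treat the two Max pairs together, and likewise the two
Min pairs. Point 2 uses Prop.\ref{p:basic} in the same way as \cite{FG},
Lemma 8.10.

\begin{definition}
Let $\kappa(x)=\lfloor\max(0,K(x)-c_0)/3\rfloor$ and $N(k)=2^{3k+c_0}$. For a
scale $\phi\in\MinPR$, let
$$g_\phi(x)=\min\bigl(\{\kappa(x)\}\cup
\{\phi(j):\kappa(x)\leq j\leq x+c_0\}\bigr).$$
\end{definition}

\begin{lemma}\label{l:g}\mbox{}
\point1 $g_\phi$ is a scale in $\MinPR$ and $g_\phi(x)\leq x$. A code for
$g_\phi$ can be computed from one for $\phi$.
\point2 If $(u,v)$ is a Max pair or a Min pair and $u(x)<g_\phi(x)$, then
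$x\in\Gamma_\phi(u,v)$.
\point3 Every set of at least $N(k)$ integers contains an $x$ with
$\kappa(x)\geq k$.
\end{lemma}

\begin{proof}
{\em 1.} We have $g_\phi(x)\leq k$ if and only if $\kappa(x)\leq k$, or some
$j\leq x+c_0$ satisfies $\kappa(x)\leq j$ and $\phi(j)\leq k$. This condition
is r.e. The rest holds because $\kappa$ and $\phi$ are scales and
$\kappa(x)\leq x$.
\step{2.} Since $\kappa(x)>u(x)\geq0$, we have $K(x)\geq3\kappa(x)+c_0$.
Either $v=K$, or $v(x)\geq K(x)-c_0-2u(x)$ by Prop.\ref{p:basic}. In both
cases $\kappa(x)\leq v(x)\leq x+c_0$, so that $g_\phi(x)\leq\phi(v(x))$.
\step{3.} Fewer than $N(k)$ integers satisfy $K(x)<3k+c_0$.
\end{proof}

\begin{lemma}\label{l:minorant}
For every monotone $\emptyset'$-recursive scale $\psi$ there is a monotone
scale $\psi^*\leq\psi$ in $\MinPR$, whose code can be computed from a code for
$\psi$.
\end{lemma}

\begin{proof}
Write $\psi=\lim_s\psi_s$ with $(s,j)\mapsto\psi_s(j)$ total recursive, and
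let
$$\psi^*(k)=\min_{s\geq k}\ \max_{j\leq k}\psi_s(j).$$
This is a monotone function in $\MinPR$. Taking $s$ large gives
$\psi^*(k)\leq\psi(k)$. For fixed $j$, we have $\psi^*(k)\geq\psi(j)$ as soon
as $k$ exceeds $j$ and the last stage at which $\psi_s(j)$ changes.
\end{proof}

\subsection{End points of finite $\Pi^0_1$ sets}

\begin{lemma}\label{l:end}
Let $b$ be partial recursive and let $R$ be a $\Pi^0_1$ relation. Put
$R_p=\{x\leq b(p):R(p,x)\}$, with $R_p=\emptyset$ if $b(p)$ is undefined. In
each point below, the constant $c$ can be computed from codes for the data.
\point1 If $R_p\neq\emptyset$ then $\Kmax(\min R_p)\leq|p|+c$ and
$\Kmin(\max R_p)\leq|p|+c$.
\point2 Let $g\in\MinPR$ be total. Let $y_{p,d}$ be the largest $x\in R_p$ with
$g(x)\geq|p|+2d$, if there is one. Then
$$\Kmin(y_{p,d})\leq g(y_{p,d})+c-d.$$
The relation $x=y_{p,d}$ is $\Sigma^0_1\wedge\Pi^0_1$, uniformly in the data.
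\end{lemma}

\begin{proof}
{\em 1.} The set of $x\leq b(p)$ such that $R(p,y)$ fails for all
$y\in(x,b(p)]$ is r.e., uniformly in $p$. If $R_p\neq\emptyset$, its least
element is $\max R_p$. This gives the bound on $\Kmin$, and the bound on
$\Kmax$ is symmetric. Moreover, $x=\max R_p$ if and only if $x$ is in this
r.e.\ set and $R(p,x)$ holds.
\step{2.} The condition $g(x)\geq|p|+2d$ is $\Pi^0_1$. Add it to $R$ and apply
the above to the resulting family, indexed by the words $0^d1p$. We get
$\Kmin(y_{p,d})\leq|p|+d+c\leq g(y_{p,d})+c-d$.
\end{proof}

\section{Presentations and delay}\label{s:delay}

\subsection{Moderate sets}

We measure a $\Sigma^0_2$ set by the time its elements take to settle.

\begin{definition}\mbox{}
\point1 A {\em presentation} of an infinite set $X$ is a sequence
$P_0\subseteq P_1\subseteq\cdots$ with union $X$, such that
$P_s\subseteq[0,s]$ and the relation $x\in P_s$ is $\Pi^0_1$. Its {\em delay}
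is the monotone scale
$$w(j)=\min\{s:P_s\text{ has more than $j$ elements}\}.$$
\point2 The presentation is {\em moderate} if $w\leq f$ for some total
incomplete function $f$. A set is {\em moderate} if it is infinite and has a
moderate presentation. A code for a moderate set is a $\Pi^0_1$ code for such
a presentation; no information about $f$ is included.
\point3 The {\em canonical} presentation of an infinite $\Pi^0_1$ set $X$ is
$P_s=X\cap[0,s]$. Its delay is the growth function of $X$.
\end{definition}

\begin{proposition}\label{p:moderate}
An infinite set $X$ is moderate in each of the following cases.
\point1 $X$ is $\Pi^0_1$ and its growth is bounded by an incomplete function.
\point2 $X$ is r.e.\ in an incomplete r.e.\ set $A$.
\point3 $X$ is an incomplete boolean combination of r.e.\ sets.
\par\smallskip\noindent
A code for a moderate presentation can be computed from, respectively, a
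$\Pi^0_1$ code for $X$; an r.e.\ code for $A$ and an $A$-r.e.\ code for $X$;
the boolean expression and the r.e.\ codes.
\end{proposition}

\begin{proof}
{\em 1.} Take the canonical presentation.
\step{2.} Let $A_t$ be the part of $A$ enumerated by stage $t$, and consider a
machine which accepts $X$ with oracle $A$. Put $x\leq s$ in $P_s$ if, for some
$t\leq s$, the machine accepts $x$ in $t$ steps with oracle $A_t$, and no
number queried in this computation enters $A$ after stage $t$. This is a
presentation of $X$. The relation $x\in P_s$ is recursive in $A$, hence so is
the delay.
\step{3.} Let $X_t$ be the same boolean combination of the stage $t$
enumerations. The number of changes of $X_t(x)$ is bounded independently of
$x$. Let
$$P_s=\{x\leq s:\forall t\geq s\ \ x\in X_t\}.$$
Let $i$ be largest such that infinitely many elements of $X$ undergo exactly
$i$ changes, and let $F$ be the finite set of elements of $X$ which undergo
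more. Let $P'_s$ be the set of $x\leq s$ in $X\setminus F$ which have
undergone $i$ changes by stage $s$. The sets $P'_s$ increase, are uniformly
recursive in $X$, have infinite union, and satisfy $P'_s\subseteq P_s$. So $X$
computes a bound on the delay.
\end{proof}

\subsection{Effectively dominant functions}

\begin{definition}\label{d:dominant}
A total function $w$ is {\em effectively dominant} if there is a total
recursive $\theta$ such that $w(j)\geq\varphi_e(j)$ whenever $\varphi_e$ is
total and $j\geq\theta(e)$. We denote $\widehat{\Pi^0_1}$ the class of
infinite $\Pi^0_1$ sets whose growth function is not effectively dominant.
These sets are given by their $\Pi^0_1$ codes.
\end{definition}

\begin{proposition}\label{p:dominant}
A monotone scale $w$ is effectively dominant if and only if there is a total
recursive $h$ such that $m(w(h(k)))>k$ for all $k$, or equivalently for all
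large $k$.
\end{proposition}

\begin{proof}
Since $m\circ w$ is a monotone scale, we may increase $h$ so as to remove
finitely many exceptions and to make $h$ strictly increasing.
\step{$\Rightarrow$.} Let $e_p$ be an index, computed from $p$, of the constant
function with value $U(p)+1$; this function is empty if $U(p)$ is undefined.
Let $h(k)=\max_{|p|\leq k}\theta(e_p)$. Then $w(h(k))$ exceeds every integer
of complexity $\leq k$.
\step{$\Leftarrow$.} If $\varphi_e$ is total, the number
$z_{e,k}=\max_{j\leq h(k+1)}\varphi_e(j)$ has complexity at most
$e+\log k+O(1)$. This is at most $k$ for $k\geq k_e$, where $k_e$ is recursive
in $e$. For such $k$ and for $h(k)\leq j<h(k+1)$, we get
$\varphi_e(j)\leq z_{e,k}<w(h(k))\leq w(j)$. Take $\theta(e)=h(k_e)$.
\end{proof}

\section{Comparisons \`a la Barzdins on moderate sets}\label{s:positive}

\subsection{Comparing $\Kmax$ with $K$ and $\Kmin$}\label{ss:max}

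\begin{lemma}\label{l:max}
Let $\phi\in\MinPR$ be a scale, and let $X$ be a moderate set or an infinite
$\Pi^0_1$ set. From codes for $\phi$ and $X$ one can compute a $B_1$ code for
an infinite subset of $\{x\in X:\Kmax(x)<g_\phi(x)\}$.
\end{lemma}

\begin{proof}
{\em 1. The strategy.}
Write $g=g_\phi$ and $G_k=\{x:g(x)\leq k\}$. The sets $G_k$ are finite and
uniformly r.e. Suppose first that $(P_s)$ is a moderate presentation of $X$,
with delay bounded by an incomplete $f$.

For each $k$ we search upwards for a point of $X\setminus G_k$. The $k$-th
search advances only when $G_{k+1}$ receives an element or $k$ enters
$\emptyset'$. If it fails, these events follow one another so quickly that
$f$, given a bound on $G_k$, can tell when they are over. This decides whether
$k\in\emptyset'$ and bounds $G_{k+1}$, so that the argument can be repeated.

\step{2. The searches.}
Let $E_k$ be the set of stages at which an element enters $G_{k+1}$ or $k$
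enters $\emptyset'$. Each $E_k$ is finite, and the relation $s\in E_k$ is
recursive. Let
$$\nu_k(x)=\min\{s\in E_k:s\geq x\}.$$
This is partial recursive in $(k,x)$, and the domain of $\nu_k$ is an initial
segment of $\N$. Let
$$Q_k=\{x\in{\rm dom}(\nu_k):x\in P_{\nu_k(x)}\text{ and }g(x)>k\}
\ \subseteq\ X.$$
Call $x$ {\em $k$-rejected} if $x\in{\rm dom}(\nu_k)\setminus Q_k$. This
relation is r.e. Hence
$$\alpha(k)=\max\{x:\text{every $y<x$ is $k$-rejected}\}$$
is in $\MaxPR$. If $Q_k\neq\emptyset$, let $y_k=\min Q_k$. Every $y<y_k$ is in
the domain of $\nu_k$, hence is $k$-rejected, while $y_k$ is not. So
$\alpha(k)=y_k$ and $\Kmax(y_k)\leq\log k+c$, with $c$ computed from the
codes. Compute $k_0$ such that $\log k+c\leq k$ for all $k\geq k_0$, and let
$$Y=\{y_k:k\geq k_0,\ Q_k\neq\emptyset\}.$$
Then $Y\subseteq X$ and $\Kmax<g$ on $Y$.

\step{3. The class of $Y$.}
We have $x=y_k$ if and only if $\nu_k(x)$ is defined, every $y<x$ is
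$k$-rejected, and $x$ is not $k$-rejected. This condition is
$\Sigma^0_1\wedge\Pi^0_1$. Since $k<g(y_k)\leq y_k$, the quantifier over $k$
is bounded, and we obtain a $B_1$ code for $Y$. The same inequality shows that
$Y$ is infinite if infinitely many $Q_k$ are nonempty.

\step{4. $Y$ is infinite.}
Suppose that $Q_k=\emptyset$ for all $k\geq k_1$.

\medskip\noindent{\bf Claim.} {\em Let $k\geq k_1$. If $G_k\subseteq[0,a]$ and
$E_k\cap(a,f(a+1)]=\emptyset$, then $E_k\subseteq[0,a]$.}

\smallskip\noindent{\em Proof of Claim.}
Otherwise let $s$ be the least element of $E_k$ above $a$. Then $s>f(a+1)$.
The set $P_{f(a+1)}$ has more than $a+1$ elements, so it contains some $x>a$.
As $a<x\leq f(a+1)<s$, we have $\nu_k(x)=s$ and $x\in P_s$. Also $x\notin G_k$.
Thus $x\in Q_k$, a contradiction. \hfill$\Box$ {\em(Claim)}

\medskip
Fix $a_{k_1}$ with $G_{k_1}\subseteq[0,a_{k_1}]$. For $k\geq k_1$, let
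$a_{k+1}$ be the least $a\geq a_k$ such that $E_k\cap(a,f(a+1)]=\emptyset$. It
exists because $E_k$ is finite, and the sequence $(a_k)$ is recursive in $f$.

If $G_k\subseteq[0,a_k]$, the Claim gives $E_k\subseteq[0,a_{k+1}]$. Each
element of $G_{k+1}$ is at most the stage at which it appears, so
$G_{k+1}\subseteq[0,a_{k+1}]$. By induction, $E_k\subseteq[0,a_{k+1}]$ for all
$k\geq k_1$. Thus such a $k$ is in $\emptyset'$ if and only if it appears by
stage $a_{k+1}$. So $f$ computes $\emptyset'$, a contradiction.

\step{5. $\Pi^0_1$ sets.}
Take the canonical presentation and $\nu_k(x)=x$. Steps 2 and 3 apply, and
$Q_k=X\setminus G_k$ is never empty. This case is the argument of \cite{FG},
Lemma 8.6.
\end{proof}

\subsection{Comparing $\Kmin$ with $K$ and $\Kmax$}\label{ss:min}

\begin{lemma}\label{l:min}
Let $\phi\in\MinPR$ be a scale, and let $(P_s)$ be a presentation of an
infinite set $X$, with delay $w$. From their codes one can compute a $B_1$
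code for a subset $Y$ of $\{x\in X:\Kmin(x)<g_\phi(x)\}$ which is infinite in
each of the following cases.
\begin{enumerate}
\item[i.] The presentation is moderate and $\phi-m$ tends to $+\infty$.
\item[ii.] The presentation is moderate and $\phi$ is recursive.
\item[iii.] $w$ is not effectively dominant, and $\phi$ is recursive and
monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em 1. The witness.}
Apply Point 2 of Lemma \ref{l:end} with $g=g_\phi$, $b=U$ and
$$R(p,x)\ \Leftrightarrow\ \forall s\,(U(p)=s\Rightarrow x\in P_s),$$
so that $R_p=P_{U(p)}$. Let $d=c+1$, and let $Y$ be the set of all $y_{p,d}$
which exist. Then $Y\subseteq X$ and $\Kmin<g$ on $Y$. Since
$|p|\leq g(y_{p,d})\leq y_{p,d}$, we obtain a $B_1$ code for $Y$.

\step{2. A sufficient condition.}
The set $Y$ is infinite provided that
\begin{equation}\label{star}
\sup\{g(x)-m(s):s\in\N,\ x\in P_s\}=+\infty.
\end{equation}
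Indeed, let $r\geq2d$, and let $x\in P_s$ satisfy $g(x)\geq m(s)+r$. Choose $p$
with $|p|=m(s)$ and $U(p)\geq s$. Then $x\in R_p$, so $y_{p,d}$ exists and
$y_{p,d}\geq x\geq g(x)\geq r$. We now check (\ref{star}). In cases i and ii,
$f$ denotes an incomplete bound on $w$.

\step{3. Case i.}
Let $F(k)=f(N(k))$. By Lemma \ref{l:g}, some $x_k\in P_{F(k)}$ has
$\kappa(x_k)\geq k$. Since $m$ is monotone,
$$g(x_k)-m(k)\ \geq\
\min\Bigl(k-m(k),\ \min_{j\geq k}\,(\phi(j)-m(j))\Bigr),$$
which tends to $+\infty$. As $F$ is incomplete, Prop.\ref{p:m} gives
$m(F(k))\leq m(k)$ for infinitely many $k$. This proves (\ref{star}).

\step{4. Case ii.}
Given $k$, let $j$ be the least integer $\geq2k$ such that $\phi\geq2k$ on the
interval $[j,f(N(j))+c_0]$. It exists because $\phi$ is a scale. Let
$F(k)=f(N(j))$. Some $x_k\in P_{F(k)}$ has $\kappa(x_k)\geq j$. Since
$x_k\leq F(k)$, we get $g(x_k)\geq2k$. The function $F$ is recursive in $f$,
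so $m(F(k))\leq m(k)\leq\log k+c_0$ for infinitely many $k$. This proves
(\ref{star}).

\step{5. Case iii.}
Let $h(k)=N(j)$, where $j$ is the least integer $\geq2k$ with
$\phi(j)\geq2k$. Some $x_k\in P_{w(h(k))}$ has $\kappa(x_k)\geq j$, hence
$g(x_k)\geq2k$. By Prop.\ref{p:dominant}, $m(w(h(k)))\leq k$ for infinitely
many $k$. This proves (\ref{star}).
\end{proof}

The same construction gives the size of the largest gap up to a constant.

\begin{corollary}\label{c:exact}
We have $m\circ K\leqct\Kmin$ and $m\circ\Kmax\leqct\Kmin$. For every moderate
set $X$ there is a constant $c$ such that $\Kmin(x)\leq m(K(x))+c$ for
infinitely many $x\in X$.
\end{corollary}

\begin{proof}
Both $K(x)$ and $\Kmax(x)$ are at most $x+c_0$. By Prop.\ref{p:m},
$$m(x+c_0)\leq m(x)+O(1)\leq\Kmin(x)+O(1).$$
This gives the two inequalities.

The function $g=m\circ K$ is in $\MinPR$ because $m$ is monotone. Apply
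Lemma \ref{l:end} to this $g$ and to $R_p=P_{U(p)}$. Take $F$ and $x_k$ as in
Step 3 above, so that $K(x_k)\geq k$. For infinitely many $k$ we have
$m(F(k))\leq m(k)\leq g(x_k)$. For such a $k$, choose $p$ with $|p|=m(F(k))$
and $U(p)\geq F(k)$. Then $y_{p,0}$ exists, is at least $x_k$, and satisfies
$\Kmin(y_{p,0})\leq g(y_{p,0})+c$.
\end{proof}

\subsection{Test sets with recursively bounded growth}\label{ss:bounded}

On the test sets of (\ref{oldmin}) we can allow more monotone scales and
obtain simpler witnesses.

\begin{lemma}\label{l:bounded}
Let $X$ be an infinite set in $\Sigma^0_1\cup\widetilde{\Pi^0_1}$, and let
$\phi\in\MinPR$ be a monotone scale with $\phi\not\leqct m$. From their codes
one can compute a $\Sigma^0_1\wedge\Pi^0_1$ code for an infinite subset of
$\{x\in X:\Kmin(x)<g_\phi(x)\}$.
\end{lemma}

\begin{proof}
From an infinite r.e.\ set one effectively obtains an infinite recursive
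subset. So we may assume that $X$ is $\Pi^0_1$, with a given recursive bound
$\psi$ on its growth. Cut $\N$ into consecutive intervals $I_0,I_1,\ldots$: if
$I_j$ begins at $a$, it ends at $\psi(a+N(j))$. Then $X\cap I_j$ has at least
$N(j)$ elements.

Apply Point 2 of Lemma \ref{l:end} with $g=g_\phi$ and
$R_p=X\cap I_{\langle p,U(p)\rangle}$. Let $d=c+1$, and let $Y$ be the set of
all $y_{p,d}$ which exist. Then $Y\subseteq X$ and $\Kmin<g$ on $Y$. The
interval containing $x$ determines recursively the only $p$ for which
$x=y_{p,d}$ is possible. Hence $Y$ is $\Sigma^0_1\wedge\Pi^0_1$.

Let $r\geq2d$. Since $\phi-m$ is unbounded above and $k-m(k)$ tends to
$+\infty$, some $k$ satisfies $\min(k,\phi(k))\geq m(k)+r$. Choose $p$ with
$|p|=m(k)$ and $U(p)\geq k$. Then $R_p$ has at least $N(k)$ elements, so it
contains an $x$ with $\kappa(x)\geq k$. We get $g(x)\geq|p|+r$, whence
$y_{p,d}\geq x\geq r$. Thus $Y$ is infinite.
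\end{proof}

\subsection{Recursive scales and arbitrary oracles}\label{ss:dnr}

For recursive scales the oracle need not be r.e. The first of the three
inequalities below is an immediate consequence of \cite{KMS}.

\begin{proposition}\label{p:dnr}
Suppose $A$ computes no DNR function, $X$ is an infinite $A$-r.e.\ set, and
$\phi$ is a recursive scale. Then each of the inequalities
$$K(x)<\phi(x),\qquad\Kmax(x)<g_\phi(x),\qquad\Kmin(x)<g_\phi(x)$$
has infinitely many solutions in $X$.
\end{proposition}

\begin{proof}
By Prop.\ref{p:classic}, applied to finite variants, every total $A$-recursive
$F$ satisfies $K(F(k))<k$ for infinitely many $k$. For the first inequality,
let $F(k)$ be the first $x$ enumerated in $X$ with $\phi(x)\geq k$.

For the other two, let $F(k)$ code the first pair $(j,D)$ found such that
$j\geq2k$, $D$ is a subset of $X$ with $N(j)$ elements, and $\phi\geq2k$ on
$[j,\max D+c_0]$. Apply Point 1 of Lemma \ref{l:end} to the sets
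$R_p=\{x\in D:\kappa(x)\geq j\}$, where $(j,D)$ is the pair coded by $U(p)$.
If $U(p)=F(k)$ and $|p|<k$, then $R_p$ is a nonempty subset of $X$ on which
$g_\phi\geq2k$. On the other hand, $\Kmax(\min R_p)$ and $\Kmin(\max R_p)$ are
less than $k+c$.
\end{proof}

\section{Limits of the comparisons}\label{s:limits}

\subsection{Scales}

\begin{proposition}\label{p:scales}\mbox{}
\point1 If $\phi$ is a scale with $\phi\leqct m$ then, for large $c$, the scale
$\max(0,\phi-c)$ has empty gap sets for both Min pairs. In particular,
(\ref{oldmin}) is false.
\point2 Some $\emptyset'$-recursive scale has empty gap sets for both Max
pairs.
\end{proposition}

\begin{proof}
{\em 1.} Use the two inequalities of Cor.\ref{c:exact}. To refute
(\ref{oldmin}), take $\phi=m$.
\step{2.} Let
$$\phi(j)=\min\bigl(\{j\}\cup\{\Kmax(x):K(x)=j\text{ or }\Kmin(x)=j\}\bigr).$$
Both gap sets are empty. Since $m\leq K$ and $m\leqct\Kmin$, the oracle
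$\emptyset'$ computes a bound on the integers $x$ involved, hence computes
$\phi$. For each $k$, only finitely many $x$ satisfy $\Kmax(x)\leq k$, so
$\phi$ is a scale.
\end{proof}

\begin{note}
The faulty step in \cite{FG} is in the Claim within the proof of Lemma 8.8.
Counting provides a point of complexity greater than $2|p|$, whereas a point
with $\phi(K(x))>2|p|$ is required. The orderings of \cite{FG} use classes of
scales closed under $\phi\mapsto\max(0,\phi-c)$. By Point 1,
Lemma \ref{l:bounded} covers the largest such class of monotone scales in
$\MinPR$ for which (\ref{oldmin}) can hold.
\end{note}

\subsection{Test sets}\label{ss:badtests}

\begin{proposition}\label{p:dre}
There is an infinite $\Sigma^0_1\wedge\Pi^0_1$ set, with recursively bounded
growth, on which $K$, $\Kmax$ and $\Kmin$ agree up to a constant.
\end{proposition}

\begin{proof}
{\em 1. Tokens.}
Let $p\mapsto\max S_p$ and $p\mapsto\min S'_p$ be the optimal functions which
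define $\Kmax$ and $\Kmin$. To each $p$ attach a rising token, placed on the
largest element enumerated so far in $S_p$, and a falling token, placed on the
least element enumerated so far in $S'_p$. A token is absent while its set is
empty.

\step{2. A binary search.}
Cut $\N$ into consecutive intervals $I_k$ with $2^{2^{k+1}}-1$ elements. For
each $k$ we watch the $2^{k+1}-2$ tokens with $|p|<k$. We maintain an interval
$J$, initially $I_k$, and call its midpoint the candidate. At each stage, if a
rising token is on the candidate, we replace $J$ by its part strictly to the
left of the candidate. Otherwise, if a falling token is on the candidate, we
replace $J$ by its part strictly to the right.

A token which causes a change never returns to $J$. So there are at most
$2^{k+1}-2$ changes. After $i$ changes $J$ has $2^{2^{k+1}-i}-1$ elements, so
its midpoint always exists. Let $x_k$ be the last candidate.

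\step{3. Verification.}
None of the watched tokens ends on $x_k$, so $\Kmax(x_k)\geq k$ and
$\Kmin(x_k)\geq k$. The number of changes, written with exactly $k+1$ binary
digits, allows one to compute $k$ and then $x_k$. So $K(x_k)\leq k+O(1)$.
Finally, an abandoned candidate never becomes a candidate again. Hence
$\{x_k:k\in\N\}$ is the r.e.\ set of all candidates minus the r.e.\ set of
abandoned ones.
\end{proof}

For the Min pairs, failure already occurs on some $\Pi^0_1$ sets, and we can
say on which.

\begin{theorem}\label{t:pi}\mbox{}
\point1 Let $(u,v)$ be a Min pair and $X$ an infinite $\Pi^0_1$ set. Then $X$
meets $\Gamma_\phi(u,v)$ for every monotone recursive scale $\phi$ if and only
if $X\in\widehat{\Pi^0_1}$.
\point2 There is an infinite $\Pi^0_1$ set on which $K$ and $\Kmin$ agree up
to a constant.
\end{theorem}

\begin{proof}
{\em 1.} If $X\in\widehat{\Pi^0_1}$, apply Lemma \ref{l:min}\,iii to the
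canonical presentation, and then Lemma \ref{l:g}.

Conversely, suppose the growth function $w$ of $X$ is effectively dominant.
Take an increasing recursive $h$ with $m(w(h(k)))>k$ for all $k$. Let $x\in X$
and $k=m(x)$. Choose $p$ with $|p|=k$ and $U(p)\geq x$. Then $U(p)<w(h(k))$, so
$X\cap[0,U(p)]$ has at most $h(k)$ elements. Given $p$, we can enumerate the
complement of $X$ until at most $h(|p|)$ points of $[0,U(p)]$ are left. The
integer $x$ is determined by $p$ and by its rank among these points. Thus
$$K(x)\leq m(x)+h(m(x))+O(1)\qquad(x\in X).$$
Since $m\leqct\Kmin$ and $v\leqct K$, there is a strictly increasing recursive
$H$ with $v\leq H\circ\Kmin$ on $X$. For the monotone recursive scale
$\phi(j)=\min\{k:H(k)\geq j\}$ we get $\phi\circ v\leq\Kmin$ on $X$.

\step{2.} We use Dekker's nondeficiency stages \cite{Dekker}. Let
$p_0,p_1,\ldots$ be a recursive enumeration of the domain of $U$ without
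repetition, and let
$$T=\{t:\forall s>t\ \ |p_s|>|p_t|\}.$$
This set is $\Pi^0_1$, and it is infinite because $|p_t|$ tends to $+\infty$.
Let $t\in T$ and $y\geq t$. The least integer outside
$\{U(p_0),\ldots,U(p_y)\}$ is computable from $y$ and has complexity greater
than $|p_t|$. Hence $|p_t|\leq m(t)+O(1)$. Since $t$ is computable from $p_t$,
we get $K(t)\leq m(t)+O(1)\leq\Kmin(t)+O(1)$.
\end{proof}

\subsection{Oracles}

With scales in $\MinPR$, an incomplete r.e.\ oracle cannot be replaced by an
incomplete $\Delta^0_2$ oracle, even one to which Prop.\ref{p:dnr} applies.

\begin{proposition}\label{p:generic}
There are a set $A\leq_T\emptyset'$ which computes no DNR function, an
infinite $A$-recursive set $X$, and a monotone scale $\phi\in\MinPR$, such
that $X$ is disjoint from $\Gamma_\phi(u,v)$ for both Max pairs.
\end{proposition}

\begin{proof}
With oracle $\emptyset'$ we build words $\sigma_0,\sigma_1,\ldots$, each a
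proper prefix of the next, such that $\Kmax\geq k$ on all extensions of
$\sigma_k$ by at most $k+1$ digits. Let $\sigma_0$ be empty.

Given $\sigma_k$, consider its $2^{k+1}$ extensions $\rho$ by exactly $k+1$
digits. Let $\tau_\rho$ be an extension of $\rho$ in the $k$-th r.e.\ set of
words if there is one, and $\tau_\rho=\rho$ otherwise. Fewer than $2^{k+1}$
words have $\Kmax\leq k$. So for some $\rho$ we have $\Kmax\geq k+1$ on all
extensions of $\rho$ of length at most $|\tau_\rho|+k+2$. The oracle finds such
a $\rho$, and we let $\sigma_{k+1}=\tau_\rho$.

The limit $A$ of the $\sigma_k$ is $1$-generic, so it computes no DNR
function. Let $X$ be the set of its prefixes, viewed as integers. On $X$ we
have $\Kmax\geq\psi$, where $\psi(x)=\max\{k:\sigma_k\leq x\}$ is a monotone
$\emptyset'$-recursive scale. Take $\phi(j)=\psi^*(\max(0,j-c_0))$, with
$\psi^*$ as in Lemma \ref{l:minorant}. Since $v(x)\leq x+c_0$, we get
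$\phi(v(x))\leq\psi(x)\leq\Kmax(x)$ on $X$.
\end{proof}

\subsection{Syntactical complexity of witnesses}

\begin{proposition}\label{p:witness}
Let $\phi(j)=\lfloor j/4\rfloor$.
\point1 For a Min pair, $\Gamma_\phi(u,v)$ has no infinite $\Sigma^0_1$ or
$\Pi^0_1$ subset.
\point2 There is a moderate set $C\in\widehat{\Pi^0_1}$ such that, for each of
the four pairs, $C\cap\Gamma_\phi(u,v)$ contains no infinite boolean
combination of r.e.\ sets.
\end{proposition}

\begin{proof}
Suppose $x$ is in the gap set of a Max pair and in that of a Min pair. Then
$\Kmax(x)$ and $\Kmin(x)$ are less than $(K(x)+c_0)/4$, and
Prop.\ref{p:basic} gives $K(x)<7c_0$. So two gap sets of opposite kinds have
finite intersection. Point 1 now follows from Lemma \ref{l:max}.

Let $C$ be the complement of an incomplete maximal set. It is moderate by
Prop.\ref{p:moderate}, and it is in $\widehat{\Pi^0_1}$ by
Lemma \ref{l:min}\,ii and Thm.\ref{t:pi}. No r.e.\ set splits $C$ into two
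infinite parts, hence no boolean combination of r.e.\ sets does. So an
infinite such combination included in $C\cap\Gamma_\phi(u,v)$ would contain
almost all of $C$. But, by Lemmas \ref{l:max} and \ref{l:min}, infinitely many
points of $C$ lie in a gap set of the opposite kind.
\end{proof}

\begin{remark}\label{rk:immune}
The set formed by every second element of $C$ is recursive in an incomplete
r.e.\ set, hence moderate. It contains no infinite boolean combination of
r.e.\ sets, since such a subset would split $C$.
\end{remark}

\section{The hierarchy theorem}\label{s:hierarchy}

\begin{notation}
Let $n\geq1$ and $Z=\emptyset^{(n-1)}$.
\point1 $K^Z,\Kmax^Z,\Kmin^Z$ are obtained from fixed optimal oracle machines,
as in \cite{FG}, \S\S5--7. The function $m^Z$ and the Max and Min pairs of
level $n$ are defined from them. We let $L_1=\log$. For $n\geq2$, $L_n$ is
either of $\Kmax^{\emptyset^{(n-2)}}$ and $\Kmin^{\emptyset^{(n-2)}}$.
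\point2 $\mathcal M_n$ is the class of infinite sets having a $\Pi^0_n$
presentation whose delay is bounded by some $f$ with
$\emptyset^{(n)}\not\leq_T Z\oplus f$.
\point3 $\widehat{\Pi^0_n}$ and $\widetilde{\Pi^0_n}$ are the relativizations
to $Z$ of $\widehat{\Pi^0_1}$ and $\widetilde{\Pi^0_1}$.\footnote{So the bound
on growth is $Z$-recursive, as in Lemma 8.8 of \cite{FG}. The statement of
Thm.8.14 there says $\emptyset^{(n)}$-recursive, which we read as a misprint:
it would admit every infinite $\Pi^0_n$ set, contrary to Thm.\ref{t:pi}.}
\end{notation}

\begin{theorem}[Hierarchy theorem on moderate sets]\label{t:main}
Let $n\geq1$ and $Z=\emptyset^{(n-1)}$.

\point1 For both Max pairs $(u,v)$ of level $n$,
$$u\Oft{\mathcal M_n\cup\Pi^0_n,\,B_n}{\mathcal F}v$$
holds with $\mathcal F=Min_{PR^Z}$ and with $\mathcal F=PR^{Z'}{\uparrow}$.

\point2 For both Min pairs $(u,v)$ of level $n$, the relation
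$u\Oft{\mathcal C,\mathcal D}{\mathcal F}v$ holds in the following cases.
$$\begin{array}{llll}
&\mathcal C&\mathcal D&\mathcal F\\[4pt]
i.&\mathcal M_n&B_n&\{\phi\in Min_{PR^Z}:\phi-m^Z\to+\infty\}\\[3pt]
ii.&\mathcal M_n&B_n&PR^Z\\[3pt]
iii.&\widehat{\Pi^0_n}&B_n&PR^Z{\uparrow}\\[3pt]
iv.&\Sigma^0_n\cup\widetilde{\Pi^0_n}&\Sigma^0_n\wedge\Pi^0_n&
\{\phi\in Min_{PR^Z}{\uparrow}:\phi\not\leqct m^Z\}
\end{array}$$
In Points 1 and 2, the recursive functions which give the codes of the
witnesses do not depend on $n$. When $v=K^Z$, ${\rm OftLess}$ can be replaced
by $\ll$.

\point3 Let $A\geq_T Z$ be a $\Sigma^0_n$ set, and let $\mathcal C$ be the
class of $A$-r.e.\ sets. If $A<_T\emptyset^{(n)}$, then the relations in 1, 2i
and 2ii hold with test class $\mathcal C$, and so does
$$K^Z\ll^{\mathcal C,\mathcal C}_{PR^Z}L_n.$$
If $A\equiv_T\emptyset^{(n)}$, each of these relations fails, whatever the
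class of witnesses.

\point4 The following extensions are false.
\begin{enumerate}
\item[a.] In 1 or 2, allowing all $\Sigma^0_n\wedge\Pi^0_n$ test sets. In 2iii,
allowing any further infinite $\Pi^0_n$ test set.
\item[b.] In 1, allowing all scales in $PR^{Z'}$. In 2, allowing all
translates $\max(0,\phi-c)$ of a scale $\phi\leqct m^Z$.
\item[c.] In 1 or 2i--iii, requiring the witnesses to be boolean combinations
of $\Sigma^0_n$ sets. In 2iv, requiring them to be $\Sigma^0_n$ or $\Pi^0_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em 1. Relativization.}
The results of \S\S\ref{s:prelim}--\ref{s:limits} hold relative to any oracle
$Z$, if ``$f$ is incomplete'' is read as $Z'\not\leq_T Z\oplus f$. The
witnesses in Lemmas \ref{l:max}, \ref{l:min} and \ref{l:bounded} are defined
by oracle machines which do not depend on $Z$. The constants $c_0$ and $c$
depend only on codes for such machines. So the maps on codes are recursive and
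independent of $Z$.

\step{2. Points 1 and 2.}
Point 1 follows from Lemmas \ref{l:max} and \ref{l:g}. For
$\mathcal F=PR^{Z'}{\uparrow}$, first apply Lemma \ref{l:minorant}. Points
2i--iii follow from Lemmas \ref{l:min} and \ref{l:g}, with the canonical
presentation in 2iii. Point 2iv follows from Lemmas \ref{l:bounded} and
\ref{l:g}. The inequalities $\leqct$ needed for $\ll$ are in
Prop.\ref{p:basic}.

\step{3. Point 3.}
Suppose $A<_T\emptyset^{(n)}$. By Prop.\ref{p:moderate}, every infinite
$X\in\mathcal C$ is in $\mathcal M_n$, effectively in its code. This gives the
relations for the Max and Min pairs. If $\phi$ is a $Z$-recursive scale, so is
$\phi\circ L_n$. By Arslanov's criterion and Prop.\ref{p:dnr}, both relative
to $Z$, the set $\{x\in X:K^Z(x)<\phi(L_n(x))\}$ is infinite. It is $A$-r.e.,
uniformly in $X$ and $\phi$, so it serves as the witness. Also
$K^Z\leqct L_n$; for $n\geq2$ this holds because the $Min$ and $Max$ functions
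of the previous level are partial $Z$-recursive.

Suppose $A\equiv_T\emptyset^{(n)}$. The set of Prop.\ref{p:dre}, relative to
$Z$, is then in $\mathcal C$. For large $c$ it is disjoint from all four gap
sets of the scale $j\mapsto\max(0,j-c)$, and this scale belongs to every class
$\mathcal F$ in the statement. The infinite set $\{x:K^Z(x)\geq\log x\}$ is
also in $\mathcal C$. Since $L_n\leqct\log$, it refutes the relation between
$K^Z$ and $L_n$ in the same way.

\step{4. Point 4.}
Assertion a follows from Prop.\ref{p:dre}, with the scale just used, and from
Thm.\ref{t:pi}. Assertion b is Prop.\ref{p:scales}. Assertion c is
Prop.\ref{p:witness}, whose scale also belongs to every class $\mathcal F$ in
the statement.
\end{proof}

\begin{remark}
Points 2i and 4b leave one case open. We do not know for which monotone scales
$\phi\in\MinPR$ with $\liminf(\phi-m)<\limsup(\phi-m)=+\infty$ the gap sets of
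the Min pairs meet every moderate set infinitely often. On test sets in
$\Sigma^0_1\cup\widetilde{\Pi^0_1}$ all these scales succeed, by Point 2iv.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ars} M.M. Arslanov. On some generalizations of a fixed point theorem.
{\em Soviet Math. (Iz. VUZ)}, 25(5):1--10, 1981.

\bibitem{BDC} V. Becher, S. Daicz and G. Chaitin. A highly random number. In
{\em Combinatorics, Computability and Logic}, 55--68. Springer, 2001.

\bibitem{BFNP} V. Becher, S. Figueira, A. Nies and S. Picchi. Program size
complexity for possibly infinite computations. {\em Notre Dame J. Formal
Logic}, 46:51--64, 2005.

\bibitem{BK} S.D. Birns and B. Kjos-Hanssen. On the degrees of constructively
immune sets. arXiv:2104.13322, 2021.

\bibitem{Dekker} J.C.E. Dekker. A theorem on hypersimple sets. {\em Proc.
Amer. Math. Soc.}, 5:791--796, 1954.

\bibitem{DK} O. Demuth and A. Ku\v cera. Remarks on 1-genericity,
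semigenericity and related concepts. {\em Comment. Math. Univ. Carolin.},
28:85--94, 1987.

\bibitem{FG06} M. Ferbus-Zanda and S. Grigorieff. Kolmogorov complexities
$\Kmax$, $\Kmin$ on computable partially ordered sets. {\em Theoret. Comput.
Sci.}, 352:159--180, 2006. arXiv:0801.0351.

\bibitem{FG} M. Ferbus-Zanda and S. Grigorieff. Refinment of the ``up to a
constant'' ordering using contructive co-immunity and alike. Application to
the Min/Max hierarchy of Kolmogorov complexities. arXiv:0801.0350, 2008.

\bibitem{KMS} B. Kjos-Hanssen, W. Merkle and F. Stephan. Kolmogorov complexity
and the Recursion Theorem. {\em Trans. Amer. Math. Soc.}, 363:5465--5480,
2011. arXiv:0901.3933.

\bibitem{Martin} D.A. Martin. Completeness, the recursion theorem, and
effectively simple sets. {\em Proc. Amer. Math. Soc.}, 17:838--842, 1966.

\bibitem{Sacks} G.E. Sacks. A maximal set which is not complete.
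{\em Michigan Math. J.}, 11:193--205, 1964.

\bibitem{Webb} D.J. Webb. On new notions of algorithmic dimension, immunity,
and Medvedev degree. arXiv:2209.05659, 2022.

\bibitem{ZL} A.K. Zvonkin and L.A. Levin. The complexity of finite objects and
the development of the concepts of information and randomness by means of the
theory of algorithms. {\em Russian Math. Surveys}, 25(6):83--124, 1970.

\end{thebibliography}

\end{document}
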